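# Simple Approximation Schemes for Multidimensional Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two theorems of Correa and Kenyon on packing axis-parallel items, without rotation, into unit cubes. Both algorithms are deterministic and run in polynomial time for fixed $d$ and $\epsilon$. The first packs $d$-dimensional cubes into at most $(1+\epsilon)\mathrm{OPT}+1$ bins. It places all small cubes in one sweep, and needs no medium class, no decomposition of the free space and no induction on the dimension. The second packs arbitrary boxes into at most $\mathrm{OPT}$ bins enlarged to side $1+\epsilon$ in every direction. A sampling argument replaces the linear programs of the original proof, and extends the theorem from two dimensions to every fixed dimension.

## 1 Introduction

One dimensional bin packing has an asymptotic approximation scheme, due to Fernandez de la Vega and Lueker [9]. Its proof is short: round the large items to a few sizes, pack them by enumeration, and add the small items greedily. In higher dimensions the last step is harder, since the large items may leave a complicated region whose narrow parts cannot be used.

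Correa and Kenyon [6] overcame this difficulty for cubes. Write $\mathrm{OPT}(I)$ for the least number of unit cubes (bins) that hold a list $I$ of axis-parallel items, with rotations forbidden. Our main purpose is to give a simpler proof of their first theorem.

**THEOREM 1.1.** *For fixed $d\ge1$ and $\epsilon>0$, a polynomial time algorithm packs any list $I$ of $d$-dimensional cubes into at most $(1+\epsilon)\mathrm{OPT}(I)+1$ unit bins.*

Bansal and Sviridenko [4] independently obtained a scheme with a larger additive constant, and the two papers were merged in [3]. For $d=2$ the constant 1 cannot be lowered unless $P=NP$ [13]. The proofs in [3, 6] set aside a class of medium cubes, cut the space between the large cubes into boxes, fill each box by a shelf algorithm defined recursively in $d$, and pack the medium cubes in further bins. Later schemes [7, 16] handle more general objects, at the price of a hierarchy of scales.

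For rectangles there is no asymptotic scheme unless $P=NP$ [4]. The second theorem of [6] therefore allows slightly larger bins. It is the case $d=2$ of the following statement.

**THEOREM 1.2.** *For fixed $d\ge1$ and $\epsilon>0$, a polynomial time algorithm packs any list $I$ of $d$-dimensional boxes with sides at most 1 into at most $\mathrm{OPT}(I)$ copies of $[0,1+\epsilon]^d$.*

The proof in [6] enumerates labelings of a grid, solves strip packing linear programs in the manner of Kenyon and Rémila [12], and then inserts the small rectangles. The case $d\ge3$ is left open there, and we know of no earlier proof of it.

In Section 2, we prove Theorem 1.1. We sweep through the bins in layers, divide each layer into equal cubical cells, and skip the cells that overlap a large cube. The space lost is then controlled by the surface area of the large cubes, so no gap is needed between the large and the small sizes. Several ingredients are borrowed. The treatment of large cubes is that of [6, 9], and we include its proof. The telescoping of layer heights comes from shelf packing [5, 15], and grids of equal cells are used in online cube packing [8]. Miyazawa et al. [16] charge blocked cells to a thin neighborhood of the large items. Choosing a scale by averaging is the shifting technique [10], also used in [6].

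In Section 3, we prove Theorem 1.2. The algorithm glues thin boxes into blocks of a few shapes and packs the blocks optimally. Such grouping is familiar from scheduling [1] and shelf algorithms [2]. To show that the blocks fit, we sample an optimal packing on a random grid and bound a variance, much as one samples a graph limit [14]. Section 4 applies the result to enclosing boxes of minimum volume.

## 2 Hypercube Packings

**2.1 Definitions and Preliminaries.** The input is a nonempty list $I$ of $n$ items whose sides are rationals in $(0,1]$. Two items *overlap* if their interiors meet. With $vol$ denoting total volume, we have
$$\mathrm{OPT}(I)\ge\max\{1,vol(I)\}.$$
Constants in $O(\cdot)$ depend only on $d$. It suffices to prove both theorems with $O(\epsilon)$ in place of $\epsilon$, so we assume that $\epsilon=1/q$ for an integer $q\ge4$.

In this section the items are cubes, with sides $a_1,\dots,a_n$. A threshold $\delta$ splits $I$ into the list $L$ of *large* cubes, of side greater than $\delta$, and the list $S$ of the remaining *small* cubes. Padding each large cube by $\delta$ on all sides adds the volume
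$$W(\delta)=\sum_{j:\,a_j>\delta}\big((a_j+2\delta)^d-a_j^d\big).$$

**LEMMA 2.1.** *Some $\delta\in\{2^{-k}:q\le k<2q\}$ satisfies $W(\delta)\le2\cdot3^d\epsilon\,vol(I)$.*

*Proof.* For $a>\delta$, the binomial theorem gives $(a+2\delta)^d-a^d\le3^d\delta a^{d-1}$. The powers of two below $a$ add up to less than $2a$. Hence the $q$ values of $W$ add up to at most $2\cdot3^d\,vol(I)$. ∎

**2.2 Packing Small Cubes.** The next lemma holds however the large cubes have been placed.

**LEMMA 2.2.** *Fix $\delta\le1/2$. Any packing of $L$ into $m$ bins can be extended in polynomial time to a packing of $I$ into $M$ bins, where either $M=m$ or*
$$(1-\delta)^d(M-1)\le vol(I)+W(\delta)+(d+1)\delta.$$

*Proof.* Enlarge any side below $\delta/n$ to $\delta/n$. This adds at most $\delta$ to the volume, and serves only to bound the running time. Go through the $m$ bins and then through new ones, filling each from the bottom up by repeating the following step until $S$ is exhausted.

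> Let $h$ be the side of the largest unpacked cube. If the remaining height of the bin is less than $h$, move to the next bin. Take the next layer of thickness $h$ and, starting from a corner, mark in it a grid of $\lfloor1/h\rfloor^{d-1}$ cubical cells of side $h$. In each cell that overlaps no large cube, put the largest cube still unpacked.

A bin has at most $(n/\delta)^d$ cells and every new bin receives a cube, so this takes polynomial time.

Suppose that $M>m$, and consider the first $M-1$ bins. In each of them the cells cover $[0,1-\delta]^d$, and every cell either overlaps a large cube or holds a small one. We bound the volume of both kinds of cell.

A cell that overlaps a large cube of side $a$ lies in the concentric cube of side $a+2\delta$. Such cells therefore have total volume at most $vol(L)+W(\delta)$.

For the other cells, let $h_1\ge h_2\ge\cdots$ be the thicknesses of all the layers, in order. A layer $j$ in the first $M-1$ bins is not the last layer, and its cubes have side at least $h_{j+1}$. So the empty space in its occupied cells is at most
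$$h_j^{1-d}\,(h_j^d-h_{j+1}^d)\le d\,(h_j-h_{j+1}).$$
These bounds telescope to at most $d\delta$. The occupied cells thus have total volume at most $vol(S)+\delta+d\delta$. Adding the two estimates proves the lemma. ∎

**2.3 Packing Large Cubes.** This part is classical [6, 9]. We state the first lemma for boxes, so that it also serves in Section 3.

**LEMMA 2.3.** *Fix $\delta>0$ and $K$. Boxes that have all sides at least $\delta$, and at most $K$ distinct side vectors, can be packed optimally in polynomial time.*

*Proof.* A bin holds at most $\delta^{-d}$ boxes, so there is a constant number $R$ of candidate multisets for its contents. If a candidate fits, consider a placement that minimizes the sum of all coordinates of the lower corners. In each direction, every box then rests on the wall or on another box. Hence each coordinate is a sum of sides of distinct boxes, and we can test the candidate by trying a constant number of placements. Finally, try the at most $(n+1)^R$ ways of choosing how many bins receive each feasible candidate. ∎

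**LEMMA 2.4.** *For fixed $\delta>0$, the list $L$ can be packed into at most $(1+\epsilon)\mathrm{OPT}(L)$ bins in polynomial time.*

*Proof.* Assume that $L$ is nonempty, with sides $a_1\ge\dots\ge a_r$, and let $g=\lceil\epsilon\delta^dr\rceil$. Give each of the first $g-1$ cubes its own bin. This uses fewer than $\epsilon\delta^dr\le\epsilon\,\mathrm{OPT}(L)$ bins.

For $j\ge g$, enlarge cube $j$ to side $a_{g\lfloor j/g\rfloor}\le a_{j-g+1}$. It still fits in the place of cube $j-g+1$, so the enlarged cubes fit in $\mathrm{OPT}(L)$ bins. They have at most $r/g\le1/(\epsilon\delta^d)$ distinct sides, and Lemma 2.3 applies. ∎

**2.4 The General Case.** The algorithm for Theorem 1.1 is as follows.

1. Choose $\delta$ as in Lemma 2.1.
2. Pack the large cubes by Lemma 2.4.
3. Add the small cubes by Lemma 2.2.

**Analysis of the Running Time.** The threshold is one of $q$ constants, so every step takes polynomial time.

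**Analysis of the Algorithm.** Let $M$ be the number of bins used. If step 3 opens no bin, then $M\le(1+\epsilon)\mathrm{OPT}(I)$. Otherwise, since $\delta\le\epsilon$, Lemmas 2.1 and 2.2 give
$$M-1\le\frac{(1+2\cdot3^d\epsilon)\,vol(I)+(d+1)\epsilon}{(1-\epsilon)^d}\le(1+O(\epsilon))\,\mathrm{OPT}(I).$$
This proves Theorem 1.1. ∎

## 3 Packing Rectangles

The items are now arbitrary $d$-dimensional boxes. Of the lemmas above we use only Lemma 2.3.

**3.1 The Algorithm.**

**Rounding the Input.** Round every side down to a power of $1-\epsilon$. This does not increase the optimum, and a packing of the rounded boxes accommodates the original ones after dilation by $1/(1-\epsilon)$. From now on $I$ is the rounded list, and $m=\mathrm{OPT}(I)$.

**Partitioning the Input.** For a scale $\tau=\epsilon^t$, with $t$ a positive integer, call a side *short* if it is at most $\epsilon\tau$, *long* if it exceeds $\tau/\epsilon$, and *medium* otherwise. A box is *medium* if one of its sides is. The *shape* of a box is its side vector with every short side replaced by $\tau$.

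Since $(1-\epsilon)^{q^2}\le\epsilon$, there are at most $K=((t+2)q^2)^d$ shapes. This bound is polynomial in $t$, so there is a $t_0$, depending only on $d$ and $\epsilon$, such that
$$K\sqrt\tau\le\epsilon\qquad\text{for all }t\ge t_0.\tag{1}$$
In particular, $K\tau\le\epsilon^2$. A box is medium for at most $2d$ values of $t$. We can therefore choose $t$ with $t_0\le t<t_0+q$ such that the medium boxes have total volume at most $2d\epsilon\,vol(I)$.

**Gluing.** Perform the following round for $i=1,\dots,d$. Group the current boxes whose $i$th side is short according to their other $d-1$ sides. Within each group, line the boxes up in direction $i$, starting a new row whenever the length would exceed $\tau$. Replace each row by one box with $i$th side $\tau$ and the same other sides.

Call the final boxes *blocks*, and let $J$ be their list. Every box of $I$ lies in a block whose side vector is the shape of that box.

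**Output.** Pack $J$ optimally into cubes of side $1+c\epsilon$, where $c=c(d)$ is the constant of Lemma 3.3 below. Replace each block by its contents.

**3.2 Analysis of the Running Time.** Rounding and gluing take polynomial time, and $\tau$ is one of $q$ constants. There are at most $n$ blocks, with at most $K$ side vectors and all sides greater than $\epsilon\tau$. After rescaling, Lemma 2.3 therefore carries out the last step in polynomial time.

**3.3 Analysis of Correctness.** We must show that the blocks fit in $m$ enlarged bins.

**LEMMA 3.1.** $vol(J)\le vol(I)+O(\epsilon)m$.

*Proof.* Consider one round. Every row except the last of its group has length more than $(1-\epsilon)\tau$. Replacing these rows multiplies their volume by at most $1/(1-\epsilon)$.

Every side that occurs is $\tau$ or a power of $1-\epsilon$, and these numbers add up to at most $2/\epsilon$. There is at most one last row for each choice of the other $d-1$ sides. The boxes replacing the last rows thus have total volume at most $\tau(2/\epsilon)^{d-1}\le K\tau\le\epsilon$. After $d$ rounds, $vol(J)\le(1-\epsilon)^{-d}(vol(I)+d\epsilon)$. ∎

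**LEMMA 3.2.** *The blocks can be packed into $m$ cubes of side $1/(1-2\epsilon)$, except for blocks of total volume $O(\epsilon)m$, each of which has a side at most $\tau/\epsilon$.*

*Proof.* Fix a packing of $I$ into $m$ unit bins. Cut each of the $d$ axes into $1/\tau$ intervals of length $\tau$, and choose a uniformly random point in each interval, independently. A *cell* is a product of $d$ intervals, one from each axis. Its *sample* is the point whose coordinates were chosen in those intervals. The same samples are used in all bins.

The *image* of a box is the union of the cells of its bin whose samples lie in its interior. Images do not overlap. Since each sample is uniform in its cell, the expected volume of an image is the volume of its box. Since membership in a box is tested one coordinate at a time, a nonempty image is itself a box, and its sides differ from the original sides by at most $2\tau$.

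For each non-medium box, of shape $s$ say, slice its image into pieces of thickness $\tau$ in every direction in which the box is short. Call the pieces *slots* of shape $s$. The sides of a slot are within a factor $1\pm2\epsilon$ of the entries of $s$. So a slot has at most $(1+2\epsilon)^d$ times the volume of a block of shape $s$, and it accommodates such a block once the bins are dilated by $1/(1-2\epsilon)$.

Let $X_s$ be the total volume of the slots of shape $s$, before dilation. Its mean $v_s$ is the total volume of the non-medium boxes of shape $s$. For a cell $C$, let $Z_C\in[0,m]$ count the bins in which the sample of $C$ lies in the interior of such a box. Then $X_s$ is the average of the $\tau^{-d}$ variables $Z_C$. Two of these are independent unless their cells use the same interval on some axis, which happens for at most a fraction $d\tau$ of the ordered pairs. Hence $\operatorname{Var}X_s\le d\tau m^2$, and by (1),
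$$\mathbb E\sum_s|X_s-v_s|\le Km\sqrt{d\tau}\le\sqrt d\,\epsilon m.$$
Fix an outcome for which the sum is at most $\sqrt d\,\epsilon m$.

For each shape $s$, put blocks into the dilated slots until the blocks or the slots run out. The volume packed is at least $v_s$ in the first case, and at least $(1+2\epsilon)^{-d}X_s$ in the second. In total it is at least
$$(1+2\epsilon)^{-d}\sum_s\big(v_s-|X_s-v_s|\big)\ge vol(I)-O(\epsilon)m,$$
because $\sum_sv_s\ge(1-2d\epsilon)\,vol(I)$. By Lemma 3.1, the remaining blocks have volume $O(\epsilon)m$.

Finally, a block with only long sides is a box of $I$ that was never glued. That box yields exactly one slot, so no such block remains. ∎

**LEMMA 3.3.** *There is a constant $c=c(d)$ such that $J$ fits in $m$ cubes of side $1+c\epsilon$.*

*Proof.* Start from the packing of Lemma 3.2. Suppose that the remaining blocks of shape $s$ have volume $u_s>0$, and choose $i$ with $s_i\le\tau/\epsilon$. A slab of thickness $s_i$ in direction $i$, with all other sides 1, holds a grid of $\prod_{k\ne i}\lfloor1/s_k\rfloor$ such blocks. Their volume is at least $2^{-d}s_i$. So it suffices to give each bin $\lceil2^du_s/(ms_i)\rceil$ slabs, of total thickness at most $2^du_s/m+\tau/\epsilon$.

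Do this for every shape, stacking the slabs of direction $i$ outside the bin, on its upper facet in that direction. Slabs of different directions do not overlap. Each side of a bin grows by at most
$$\frac{2^d}{m}\sum_su_s+\frac{K\tau}{\epsilon}=O(\epsilon).\qquad∎$$

*Proof of Theorem 1.2.* By Lemma 3.3, the algorithm uses at most $m$ bins, and $m$ is at most the optimum of the original list. Undoing the rounding gives bins of side $(1+c\epsilon)/(1-\epsilon)=1+O(\epsilon)$. The random grid occurs only in the analysis, so the algorithm is deterministic. ∎

## 4 Concluding Remarks and Related Problems

Correa and Kenyon [6] also give an approximation scheme for packing rectangles into one rectangle of least area. For the three dimensional version, Kar, Khan and Rau [11] give a $(3+\epsilon)$-approximation and an asymptotic scheme. Theorem 1.2 yields a non-asymptotic scheme in every fixed dimension.

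**COROLLARY 4.1.** *For fixed $d$ and $\epsilon>0$, a polynomial time algorithm packs any list of axis-parallel boxes, without rotation, into one axis-parallel box whose volume is at most $1+\epsilon$ times the minimum.*

*Proof.* Let $b_i$ be the largest $i$th side of the $n$ boxes. Pushing the boxes toward the origin as in Lemma 2.3 shows that the $i$th side of an optimal container lies in $[b_i,nb_i]$. Try every container whose $i$th side is $b_i(1+\epsilon)^{k_i}$, for integers $0\le k_i\le\lceil\log_{1+\epsilon}n\rceil$. For each, rescale the axes so that it becomes the unit cube, and apply Theorem 1.2. Among the runs that return a single bin, keep the one of least volume in the original scale.

Some candidate contains an optimal container and exceeds it by a factor of at most $1+\epsilon$ in each direction. Its run returns a single bin, of volume at most $(1+\epsilon)^{2d}=1+O(\epsilon)$ times the minimum. ∎
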